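# A Short Proof of Variance Reduction for AND/OR Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gogate and Dechter showed that, for independent samples from a proposal distribution that factorizes along a pseudo tree of a discrete graphical model, the AND/OR sample tree mean has variance no larger than the conventional importance sampling mean. We give a short proof of this theorem that computes no variance. Exchanging a subtree between two samples shows that the AND/OR mean is the conditional expectation of the conventional mean given the arc frequencies, and the theorem follows. The same identity gives unbiasedness under the usual support condition and the comparison with partially linearized pseudo trees. When the proposal tables depend only on contexts, it also shows that the AND/OR sample graph mean has variance no larger than the tree mean.

*Key words:* importance sampling, graphical models, AND/OR search spaces, variance reduction, Rao-Blackwell theorem

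## 1. Introduction

Importance sampling estimates the partition function of a graphical model by averaging the weights of independent samples from a proposal distribution. Gogate and Dechter (2008, 2012) proposed storing these samples on an AND/OR tree, averaging at the OR nodes and multiplying at the AND nodes. Their main theorem (2012, Theorem 4) says that this never increases the variance, provided that the proposal factorizes along the underlying pseudo tree.

Their proof turns the pseudo tree into a chain one node at a time. At each step it compares two variances, using the law of total variance and Goodman's (1960) formula for the variance of a product. Two separate inductions show that the estimator is unbiased and that the chain gives the conventional mean.

We replace this argument with one observation. Suppose that two samples reach the same OR node, and exchange the parts of them that lie below that node. This changes neither the arc frequencies nor the probability of the sample sequence. Hence, given the frequencies, a sample leaves each OR node along an arc chosen in proportion to its frequency. These proportions are exactly the coefficients in the AND/OR recursion, and so

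$$\text{AND/OR sample mean}=\mathrm{Ex}[\,\text{conventional sample mean}\mid\text{arc frequencies}\,].$$

Taking a conditional expectation preserves the mean and cannot increase the variance. The proof uses no result of Gogate and Dechter. Its ingredients have classical antecedents, which are credited in Section 6.

Section 2 fixes the notation and Section 3 proves the identity. Section 4 deduces the main theorem, and Section 5 treats AND/OR graphs. We discuss related work in Section 6 and conclude in Section 7.

## 2. Preliminaries and Background

We identify the variables $X_1,\dots,X_n$ with their indices and write $\mathbf x_A$ for the restriction of an assignment $\mathbf x$ to a set $A$. All domains are finite. A graphical model consists of non-negative functions $F_1,\dots,F_m$, each defined on a subset of the variables called its scope. The quantity to be estimated is $Z=\sum_{\mathbf x}\prod_r F_r(\mathbf x)$.

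### 2.1. Pseudo trees and importance sampling

**Definition 1 (Pseudo tree).** A pseudo tree $T$ is a rooted tree on the variables in which every scope lies on a path from the root to a leaf. We write $anc(i)$ for the proper ancestors of $i$, $chi(i)$ for its children, and $sub(i)$ for $i$ together with its descendants. The bucket function $B_i$ is the product of the functions whose deepest variable is $i$, with constant functions assigned to the root. A topological linearization of $T$ is a chain on the variables that preserves all ancestor relations of $T$.

We number the variables so that each comes after its ancestors. Throughout, the proposal distribution *factorizes along $T$*:

$$Q(\mathbf x)=\prod_{i=1}^n Q_i(x_i\mid \mathbf x_{\mathbf Y_i}),\qquad \mathbf Y_i\subseteq anc(i).$$

Put $w_i=B_i/Q_i$, with $w_i=0$ where $Q_i=0$. The weight $w=\prod_i w_i$ equals $\prod_rF_r/Q$ wherever $Q>0$, so it does not depend on the choice of $T$.

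Fix $N\ge1$ and draw $\mathbf x^1,\dots,\mathbf x^N$ independently from $Q$. We view these samples as a table $\mathbf S$, with one row for each sample and one column for each variable. The conventional sample mean is

$$\widehat Z=\frac1N\sum_{k=1}^N w(\mathbf x^k).$$

It has expectation $Z$ under the *support condition* that $Q(\mathbf x)>0$ whenever $\prod_rF_r(\mathbf x)>0$.

### 2.2. AND/OR sample means

An OR node of the variable $i$ is identified by an assignment to a set of variables $K_i$, which we call its key. In the AND/OR tree, $K_i=anc(i)$. We record the properties of this choice that we use, so that the proof will also apply to AND/OR graphs.

**Definition 2 (Keys).** Sets $K_i\subseteq anc(i)$ form a system of keys if $w_i$ and $Q_i$ depend only on the variables $\{i\}\cup K_i$, and $K_j\subseteq\{i\}\cup K_i$ for every $j\in chi(i)$.

For any system of keys and any $i$,

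$$\{j\}\cup K_j\ \text{ is }\ \begin{cases}\text{contained in } sub(i)\cup K_i & \text{if } j\in sub(i),\\ \text{disjoint from } sub(i) & \text{if } j\notin sub(i).\end{cases}\tag{1}$$

The first case follows by walking down from $i$ to $j$. The second holds because a node with an ancestor in $sub(i)$ is itself in $sub(i)$.

**Definition 3 (Frequencies).** Let $\#_i(a,\mathbf c)$ be the number of rows with $x_i=a$ and $\mathbf x_{K_i}=\mathbf c$, and let $\#_i(\mathbf c)=\sum_a\#_i(a,\mathbf c)$. We write $\#$ for the collection of all these numbers. With the convention $0/0=0$, define

$$\widehat Q_i(a\mid\mathbf c)=\frac{\#_i(a,\mathbf c)}{\#_i(\mathbf c)},\qquad \widehat Q(\mathbf x)=\prod_{i=1}^n\widehat Q_i(x_i\mid\mathbf x_{K_i}).$$

**Definition 4 (AND/OR sample mean).** The values of the OR nodes are defined from the leaves upward by

$$v_i(\mathbf c)=\sum_a\widehat Q_i(a\mid\mathbf c)\,w_i(a,\mathbf c)\prod_{j\in chi(i)}v_j\big((a,\mathbf c)_{K_j}\big).\tag{2}$$

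The AND/OR sample mean $\overline Z$ is the value of the root. For $K_i=anc(i)$ it is the *AND/OR sample tree mean* $\overline Z_T$. If $T$ is also a chain, it is the *OR sample tree mean*.

For trees, this is the estimator of Gogate and Dechter (2012, Definitions 14–16). The product in (2) is the value of an AND node, and unsampled arcs contribute nothing because their frequency is zero.

## 3. The AND/OR Sample Mean as a Conditional Expectation

### 3.1. Exchanging subtrees between samples

We begin with an illustration, on which the proof does not depend.

**Example 1.** In the running example of Gogate and Dechter (2012), a root $X_1$ has two children $X_2$ and $X_3$. The samples and their arc weights are as follows.

| Row | $x_1$ | $x_2$ | $x_3$ | $w_1$ | $w_2$ | $w_3$ |
|---|---|---|---|---|---|---|
| 1 | 0 | 1 | 0 | 1.6 | 0.24 | 0.30 |
| 2 | 0 | 2 | 1 | 1.6 | 0.54 | 0.21 |
| 3 | 1 | 1 | 1 | 0.4 | 0.42 | 1.26 |
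| 4 | 1 | 2 | 0 | 0.4 | 0.18 | 0.12 |

The conventional mean is $0.12924$. Exchanging $x_3$ between rows 1 and 2, between rows 3 and 4, or in both pairs gives three more tables with the same frequencies and the same probability. Their conventional means are $0.14004$, $0.10188$ and $0.11268$. The average of the four numbers is $0.12096$, which is the AND/OR sample tree mean.

### 3.2. Conditioning on the frequencies

Fix a pseudo tree and a system of keys. The first lemma unrolls the recursion, and the second is the exchange argument.

**Lemma 1.** $\overline Z=\sum_{\mathbf x}\widehat Q(\mathbf x)\,w(\mathbf x)$.

*Proof.* We claim that $v_i(\mathbf c)$ is the sum of $\prod_{j\in sub(i)}\widehat Q_j w_j$ over all assignments to $sub(i)$, with $K_i$ set to $\mathbf c$. Assume this for the children of $i$, substitute in (2), and expand the product. The children's subtrees partition $sub(i)\setminus\{i\}$, so the claim holds for $i$. At the root it is the lemma. ∎

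**Lemma 2.** *For every row $k$ and every assignment $\mathbf x$, $\Pr[\mathbf x^k=\mathbf x\mid\#]=\widehat Q(\mathbf x)$.*

*Proof.* The probability of a table is $\prod_i\prod_{a,\mathbf c}Q_i(a\mid\mathbf c)^{\#_i(a,\mathbf c)}$. Hence tables with the same frequencies are equally likely.

Fix $i$, and let $E$ be an event of positive probability that specifies $\#$ and the first $i-1$ columns. It determines $\mathbf c=\mathbf x^k_{K_i}$ and the set $R$ of the $\#_i(\mathbf c)$ rows that take the value $\mathbf c$ on $K_i$.

For $l\in R$, exchange the entries of rows $k$ and $l$ in the columns $sub(i)$. This does not touch the first $i-1$ columns. It also preserves every $\#_j$. Indeed, the two rows agree on $K_i$, so by (1) their restrictions to $\{j\}\cup K_j$ are either interchanged or left alone.

The exchange is therefore a probability-preserving involution of $E$. Since it interchanges $x_i^k$ and $x_i^l$, these two entries have the same distribution given $E$. Exactly $\#_i(a,\mathbf c)$ rows of $R$ have the entry $a$ in column $i$, so

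$$\Pr[x_i^k=a\mid E]=\frac1{|R|}\sum_{l\in R}\Pr[x_i^l=a\mid E]=\frac{\#_i(a,\mathbf c)}{\#_i(\mathbf c)}=\widehat Q_i(a\mid\mathbf c).$$

The right-hand side depends only on $\#$ and the earlier entries of row $k$. Thus $\Pr[x_i^k=a\mid\#,x_1^k,\dots,x_{i-1}^k]=\widehat Q_i(a\mid\mathbf x^k_{K_i})$, and the chain rule gives the lemma. ∎

**Theorem 1.** *For i.i.d. samples from a proposal that factorizes along $T$, and for any system of keys,*

$$\overline Z=\mathrm{Ex}[\widehat Z\mid\#].$$

*In particular, $\overline Z$ is an unbiased estimate of $Z$ under the support condition.*

*Proof.* By Lemmas 2 and 1, $\mathrm{Ex}[w(\mathbf x^k)\mid\#]=\sum_{\mathbf x}\widehat Q(\mathbf x)w(\mathbf x)=\overline Z$ for every $k$. Average over $k$. Taking expectations then gives $\mathrm{Ex}[\overline Z]=\mathrm{Ex}[\widehat Z]$. ∎

## 4. Variance Reduction

We use the law of total variance in the following form: if $V$ is a conditional expectation of $U$, then

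$$\mathrm{Var}[U]-\mathrm{Var}[V]=\mathrm{Ex}[(U-V)^2]\ge0.\tag{3}$$

**Theorem 2 (Main theorem; Gogate and Dechter, 2012, Theorem 4).** *Let $T$ be a pseudo tree and $T'$ a topological linearization of $T$. For any number $N\ge1$ of i.i.d. samples from a proposal that factorizes along $T$, we have $\overline Z_{T'}=\widehat Z$ and*

$$\mathrm{Var}[\overline Z_T]\le\mathrm{Var}[\overline Z_{T'}].$$

*Proof.* Theorem 1 and (3) give $\mathrm{Var}[\overline Z_T]\le\mathrm{Var}[\widehat Z]$.

Now number the variables along the chain $T'$, whose keys are $\{1,\dots,i-1\}$. The $i$-th factor of its $\widehat Q(\mathbf x)$ is the number of rows beginning with $x_1,\dots,x_i$, divided by the number beginning with $x_1,\dots,x_{i-1}$. The product telescopes to the fraction of rows equal to $\mathbf x$. Hence $\overline Z_{T'}=\widehat Z$ by Lemma 1. ∎

This completes the proof of the main theorem. The comparison between any two nested systems of keys takes one more step.

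**Theorem 3.** *Let $(K_i)$ and $(K_i')$ be systems of keys on pseudo trees $T$ and $T'$ of the same model, with $K_i\subseteq K_i'$ for all $i$. Let $\overline Z$ and $\overline Z'$ be their means, computed from the same i.i.d. samples from a proposal that factorizes along both trees. Then*

$$\mathrm{Var}[\overline Z']-\mathrm{Var}[\overline Z]=\mathrm{Ex}\big[(\overline Z'-\overline Z)^2\big]\ge0.$$

*Proof.* The frequencies $\#$ are sums of the frequencies $\#'$. By Theorem 1 and the tower property,

$$\mathrm{Ex}[\overline Z'\mid\#]=\mathrm{Ex}\big[\mathrm{Ex}[\widehat Z\mid\#']\mid\#\big]=\mathrm{Ex}[\widehat Z\mid\#]=\overline Z.$$

Apply (3). ∎

A linearization of $T$ at a node moves all but one of the node's children below the remaining child. This can only enlarge the sets $anc(i)$. Theorem 3 therefore includes the node-by-node comparison in Lemma 1 of Gogate and Dechter (2012).

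### 4.1. Remarks on Variance Reduction

By Theorem 1 and (3), the inequality of Theorem 2 is strict exactly when $\widehat Z$ is not determined by the frequencies. Equivalently, two tables of positive probability must have the same frequencies and different conventional means.

Here is a sufficient condition for $N\ge2$. Let $j$ and $j'$ be siblings, and let $\mathbf x$ and $\mathbf y$ be assignments of positive probability that agree outside $sub(j)\cup sub(j')$. Write $w(\mathbf x)=rut$ and $w(\mathbf y)=ru't'$, where $u,u'$ are the products of the weights in $sub(j)$ and $t,t'$ are those in $sub(j')$. In a table containing both rows, exchanging their entries in $sub(j)$ changes $\widehat Z$ by $-r(u-u')(t-t')/N$. The inequality is strict whenever this number is non-zero.

Some such condition is necessary. If all the functions are constant and $Q$ is uniform, both variances vanish, however many solution subtrees ("virtual samples") the AND/OR sample tree has. Thus Proposition 4 of Gogate and Dechter (2012), which infers a strict reduction from the number of virtual samples alone, needs a non-degeneracy assumption. Their main theorem is not affected.

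## 5. AND/OR Sample Graph Mean

**Definition 5 (Context and graph mean).** The set $context(i)$ consists of the ancestors of $i$ that share a scope with some variable in $sub(i)$. Assume that $\mathbf Y_i\subseteq context(i)$ for all $i$, as Gogate and Dechter do. The AND/OR sample graph mean $\overline Z_G$ is the mean of Definition 4 with $K_i=context(i)$.

This choice merges the OR nodes that agree on their context and adds their frequencies, as in Gogate and Dechter (2012, Definitions 20–21).

**Theorem 4 (Gogate and Dechter, 2012, Theorem 5).** *For i.i.d. samples from a proposal with $\mathbf Y_i\subseteq context(i)$ for all $i$,*

$$\mathrm{Var}[\overline Z_G]\le\mathrm{Var}[\overline Z_T].$$

*Moreover, $\overline Z_G$ is unbiased under the support condition.*

*Proof.* We check that the contexts form a system of keys. Every variable of $B_i$ other than $i$ is an ancestor that shares a scope with $i$. So $B_i$, $Q_i$ and $w_i$ depend only on $\{i\}\cup context(i)$.

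If $j\in chi(i)$, a member of $context(j)$ other than $i$ is an ancestor of $i$ that shares a scope with a variable in $sub(j)\subseteq sub(i)$. It therefore belongs to $context(i)$.

Since $context(i)\subseteq anc(i)$, Theorem 3 gives the inequality. Theorem 1 gives unbiasedness. ∎

## 6. Discussion and Related Work

### 6.1. Relation to the earlier proofs

The estimators, and the comparisons of the chain, tree and graph means, are due to Gogate and Dechter. Their conference paper (2008) computes the variances for three variables and indicates an induction. Their full paper (2012) gives the linearization argument described in Section 1, and justifies the graph case by its larger virtual sample size. Here both cases follow from Lemmas 1 and 2.

Gogate and Dechter distinguish their method from Rao-Blackwellised sampling, in which some variables are summed out exactly. That distinction between algorithms stands. Theorem 1 shows, however, that the AND/OR mean is an instance of the original construction of Rao (1945) and Blackwell (1947): it conditions an estimator on a sufficient statistic, here the frequencies.

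### 6.2. Decomposable models and Markov reward processes

We do not claim Lemma 2 as a new fact about contingency tables. The distribution $\widehat Q$ is the classical maximum likelihood estimate in a decomposable model (Lauritzen, 1996). The lemma can also be derived from Sundberg's (1975) formula for the number of sample sequences with given clique counts, restated by Liu, Sheldon and Dietterich (2014, Proposition 1). The exchange of two rows across a separator is the primitive move in Dobra's (2003) Markov bases.

The closest analogue of Theorem 1 that we know is due to Grünewälder and Obermayer (2011). For acyclic Markov reward processes, they identify the maximum likelihood value estimator with the conditional expectation of the Monte Carlo estimator given the counts, using complete sufficient statistics. Our contribution is to identify the AND/OR means as conditional expectations of this kind, and to prove this directly by the exchange.

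### 6.3. U-statistics and product-form estimators

Averaging over rearrangements of a sample goes back at least to the U-statistics of Hoeffding (1948). Recombining independently sampled components underlies cross-match estimates (Kong, Liu and Wong, 1997) and product-form estimators (Kuntz, Crucinio and Johansen, 2022). Decugis et al. (2026, Appendix A.1) prove a variance inequality for such recombinations by expanding covariances. In AND/OR sampling the groups of samples being recombined are nested and have random sizes. Conditioning on the frequencies fixes all these sizes at once.

## 7. Conclusion

For independent samples from a proposal that factorizes along the pseudo tree, the AND/OR sample tree mean is the conventional mean averaged over all sample tables with the observed frequencies. The same holds for the graph mean when the proposal tables depend only on contexts. Moving from the chain to the tree to the graph conditions on successively coarser frequencies, so the expectation stays fixed and the variance cannot increase.
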